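# HOW THE CONSENSUS RATE OF DISTRIBUTED OPTIMIZATION CAN DEPEND ON THE SPEED OF MARKOVIAN SWITCHING

Claude

*Autonomous unpublished manuscript*

In the averaging approach to continuous-time distributed optimization, a network that switches on a time scale $\alpha$ is replaced by its mean. The algebraic connectivity $\bar\lambda_2$ of the mean then stands in for the almost sure consensus rate $\gamma(\alpha)$. We ask which functions of $\alpha$ the ratio $\gamma(\alpha)/\bar\lambda_2$ can be. For finitely many undirected graphs with connected union, switched by an irreducible Markov chain, we prove that it is always a probability mixture of explicit kernels. Conversely, every such mixture is a limit of these ratios when the numbers of agents and graphs may grow. Switching can therefore beat averaging by any factor at a prescribed $\alpha$. However, the Cauchy average of the ratio never exceeds one, and it can only improve as the switching gets faster. We also find, in closed form, the supremum of the speed-ups that can be held over a given interval of time scales. For an interval $[\alpha_1,2\alpha_1]$ it is $1.349\ldots$.

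*Keywords:* distributed convex optimization, averaging, Markovian switching, Lyapunov exponent, superharmonic function, counterflow exchange

*Classification:* 93C15, 93E15, 37H15, 31A05

## 1. INTRODUCTION

Distributed gradient methods let $N$ agents minimize a sum of private convex costs by combining local descent with attraction towards neighbors [13]. When the links change at random, the attraction is governed by a product of noncommuting random matrices, whose decay rate is rarely computable. Ni and Wang [14] deal with this difficulty by running the Markov chain of the network on a time scale $\alpha$ and letting $\alpha\to0$. The switching Laplacian is then replaced by its mean, and their consensus estimates use the second eigenvalue $\bar\lambda_2$ of that mean.

A real network has some $\alpha>0$ and a consensus rate $\gamma(\alpha)$ of its own. Is $\bar\lambda_2$ the best case? Is faster switching always better? More generally, *which curves $\alpha\mapsto\gamma(\alpha)/\bar\lambda_2$ can occur?* This paper answers the last question up to closure, and the other two with it.

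Earlier work describes the ends of such curves, or particular families. Sufficiently fast switching inherits synchronization from the mean network [18]. For cooperative linear systems, the fast and slow limits of the top Lyapunov exponent are studied in [2], and Monmarché and Strickler [12] expand that exponent to all orders at $\alpha=0$. For general matrices, stability can be lost at intermediate switching rates only [9].

Closest to our question is the work of Masuda, Klemm and Eguíluz [10]. They compare switched and aggregated Laplacians as functions of the interaction time, and find slower diffusion in several ensembles of link sequences. For two connected topologies, Cen, Srivastava and Leonard [4] find that faster switching reduces a steady-state error caused by white noise. In the other direction, the order of links can accelerate diffusion [16], and networks of oscillators can synchronize best at intermediate switching rates [6, 19]. The mere possibility of a speed-up is thus not new. To our knowledge, neither a description of the attainable curves nor a sharp limit on the speed-up has been given.

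We consider undirected graphs with connected union and an irreducible finite Markov chain, and we prove three results.

1. Every curve $\gamma/\bar\lambda_2$ is a probability mixture of the kernels (5) below (Theorem 3.1). This holds for all $\alpha>0$ and does not involve the size of the network.
2. There is no further closed constraint. Every such mixture is a limit of curves of cyclic chains on distinct unweighted graphs, with growing numbers of agents and graphs (Theorem 3.4).
3. The best speed-up over a window of time scales is an explicit ratio of elliptic integrals (Theorem 3.6). The set of $\alpha$ on which the speed-up reaches $\Gamma$ has logarithmic length at most $(8+o(1))e^{-2\Gamma}$ as $\Gamma\to\infty$, and the constant $8$ is optimal.

The method is to make $\alpha$ complex instead of small. Laplacians are positive semidefinite, so the flow remains contractive in the right half-plane, and $\alpha\gamma(\alpha)$ extends to a nonnegative superharmonic function. Subharmonicity of Lyapunov exponents in a parameter is an idea of Herman [7] and of Craig and Simon [5]. The resulting trade-off is of the kind found by Bode for linear circuits [3].

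For the converse, we move two lines of agents past each other so that they imitate a counterflow heat exchanger. The transfer formula for such an exchanger is classical [8], and the self-exchanging loop that we add is familiar from physiology [15]. What we exploit is that their combined response is a Blaschke factor. Cascades of these devices therefore supply exactly the building blocks that potential theory allows.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1. Problem formulation

The agents seek a minimizer of $\sum_{i=1}^N f_i(x)$, where $N\ge2$ and each $f_i:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. With $X=(x_1,\dots,x_N)$ and $\nabla F(X)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$, the two-time-scale algorithm of [14] is

$$\dot X(t)=-(L_{\sigma(t/\alpha)}\otimes I_n)X(t)-s(t)\nabla F(X(t)).\tag{1}$$

Here $s(t)\ge0$ is a locally integrable step size, and small $\alpha>0$ means fast switching.

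### 2.2. Network structure

The matrices $L_1,\dots,L_S$ are the Laplacians of undirected graphs with nonnegative weights. Two modes are allowed to carry the same graph.

**Assumption 2.1.** The process $\sigma$ is a stationary irreducible continuous-time Markov chain on $\{1,\dots,S\}$, with law $\pi$. The union of the graphs is connected.

We call such data a *Markovian network*. The smallest eigenvalue $\bar\lambda_2$ of $\bar L=\sum_j\pi_jL_j$ on $\mathbf 1^\perp$ is then positive. All vector norms are Euclidean and all matrix norms are induced, unless indicated otherwise.

### 2.3. The rate curve

Let $\Phi_\alpha(t)$ be the transition matrix of

$$\dot y=-L_{\sigma(t/\alpha)}\,y,\qquad y\in\mathbf 1^\perp.\tag{2}$$

By the subadditive ergodic theorem, the limit

$$\gamma(\alpha)=-\lim_{t\to\infty}\frac1t\log\|\Phi_\alpha(t)\|\tag{3}$$

exists almost surely and in $L^1$, and is deterministic. We call $g=\gamma/\bar\lambda_2$ the *rate curve* of the network. A value $g(\alpha)>1$ means that the network is faster than its average.

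For any costs, the disagreement component of (1) solves (2) tensored with $I_n$, forced by the projected gradient term. Thus $\gamma(\alpha)$ is the exponent that replaces $\bar\lambda_2$ when the averaged flow is replaced by the true one. Suppose, for example, that the costs are quadratic with a common Hessian $H$ and that $s(t)\to0$. The difference between the disagreements of two solutions is then propagated by $\Phi_\alpha(t)\otimes\exp(-H\int_0^ts)$. Initial disagreement is therefore forgotten at worst-case exponential rate exactly $\gamma(\alpha)$.

Our upper bounds hold for the more general system

$$\dot y=-A_{\sigma(t/\alpha)}\,y,\qquad A_j=A_j^T\succeq0,\qquad \bar\lambda:=\lambda_{\min}\Big(\sum_j\pi_jA_j\Big)>0,\tag{4}$$

with $\gamma$ defined as in (3) and $g=\gamma/\bar\lambda$. Besides (2), this covers the difference of two solutions of (1) when $s>0$ is constant and the costs are convex quadratics with Hessians $H_i$ satisfying $\sum_iH_i\succ0$. In that case $A_j=L_j\otimes I_n+s\,\mathrm{diag}(H_1,\dots,H_N)$.

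For $c\in[0,1]$ and $x\ge0$, define

$$k_c(x)=\frac12\int_{-1}^1\frac{du}{1+2cux+x^2}=\frac1{4cx}\log\frac{1+2cx+x^2}{1-2cx+x^2},\tag{5}$$

where the second expression applies if $cx>0$. Pairing $u$ with $-u$ shows that $k_c(x)$ is nondecreasing in $c$. We have $k_c(0)=1$ and

$$k_0(x)=\frac1{1+x^2},\qquad k_1(x)=\frac1{2x}\log\Big|\frac{1+x}{1-x}\Big|,\qquad k_c(x)\le\frac{1}{(1-c)(1+x^2)}\quad(c<1).$$

The function $k_1$ increases on $[0,1)$, is infinite at $1$, and decreases on $(1,\infty)$.

Let $\mathcal K$ be the class of functions $(0,\infty)\to(0,\infty]$ of the form

$$g(\alpha)=\int_{[0,\infty)\times[0,1]}k_c(r\alpha)\,m(dr,dc),\qquad m\text{ a probability measure}.\tag{6}$$

### 2.4. Preliminary lemmas

Write $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. The first lemma combines the Riesz decomposition with the representation of positive harmonic functions on a half-plane [1].

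**Lemma 2.2.** (Riesz Representation) If $u:\mathbb H\to[0,\infty)$ is superharmonic, there are $a\ge0$ and positive measures $\mu_0$ on $\mathbb R$ and $\mu_1$ on $\mathbb H$ such that, for every $z\in\mathbb H$,

$$u(z)=a\operatorname{Re}z+\int\frac{\operatorname{Re}z}{|z-iy|^2}\,\mu_0(dy)+\int\log\Big|\frac{z+\bar w}{z-w}\Big|\,\mu_1(dw).$$

The second is McDiarmid's inequality [11].

**Lemma 2.3.** (Bounded Differences) Let $Z$ be a function of $h$ independent variables which changes by at most $d$ when one variable is changed. Then $\mathbb P(|Z-\mathbb EZ|>\delta)\le2\exp(-2\delta^2/(hd^2))$.

For $\beta>0$ and a nonnegative function $f$, the *Cauchy average* of $f$ at scale $\beta$ is

$$\mathcal C_\beta f=\frac2\pi\int_0^\infty f(\alpha)\frac{\beta\,d\alpha}{\beta^2+\alpha^2}.$$

**Lemma 2.4.** (Averages of the Kernels) We have $\mathcal C_\beta[k_c(r\,\cdot)]=p_c(r\beta)$, where

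$$p_c(x)=\int_0^1\frac{du}{1+2\sqrt{1-c^2}\,ux+u^2x^2}.$$

In particular, $p_c$ is continuous and strictly decreasing, with $p_c(0)=1$.

*Proof.* The case $r=0$ is trivial, and for $c=0$ both sides equal $1/(1+r\beta)$. Otherwise put $x=r\beta$ and $c=\sin\theta$ with $0<\theta\le\pi/2$. The even extension of $k_c$ is

$$k_c(y)=\frac1{2c}\int_{-\theta}^{\theta}\frac{\cos\phi\,d\phi}{(y+\sin\phi)^2+\cos^2\phi}.$$

Scale parameters of Cauchy densities add under convolution. Hence

$$\frac1\pi\int_{\mathbb R}\frac{k_c(y)\,x\,dy}{x^2+y^2}=\frac1{2c}\int_{-\theta}^\theta\frac{x+\cos\phi}{1+2x\cos\phi+x^2}\,d\phi=\frac{\arg(1+xe^{i\theta})}{cx}.$$

The derivative of $\arg(1+xe^{i\theta})$ with respect to $x$ is $c/(1+2x\cos\theta+x^2)$. Integrating it from $0$ gives the formula. □

The last lemma controls accidental cancellations. We write $\log^-x=\max(0,-\log x)$.

**Lemma 2.5.** (Small Values) There is an absolute constant $C_0$ with the following property. Suppose that $Y>0$, that $\log Y$ has a density bounded by $D$, and that $b$ is a real random variable independent of $Y$. Then $\mathbb E(\log^-|1+bY|)^j\le C_0D$ for $j=1,2$.

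*Proof.* Condition on $b$. The expectation is zero if $b\ge0$. If $b<0$, it is at most $D\int_{\mathbb R}(\log^-|1-e^t|)^j\,dt$, and this integral is finite. □

## 3. RATE CURVES OF MARKOVIAN NETWORKS

We first show that every rate curve lies in $\mathcal K$. We then construct networks whose curves approach any given member of $\mathcal K$. Together, these facts turn the search for the best network into an extremal problem for measures, which we solve.

### 3.1. Complex time scale

**Theorem 3.1.** Under Assumption 2.1, the rate curve belongs to $\mathcal K$. The same holds for every system (4) driven by a stationary irreducible finite Markov chain.

*Proof.* We work with (4) and put $\Lambda=\max_j\|A_j\|$. For $z\in\mathbb C$, let $\Psi_T(z)$ be the transition matrix over $[0,T]$ of $\dot y=-zA_{\sigma(t)}y$. It is entire in $z$, and $\Psi_T(\alpha)=\Phi_\alpha(\alpha T)$. Since $\frac d{dt}\|y\|^2=-2\operatorname{Re}z\;y^*A_{\sigma(t)}y$, we have

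$$e^{-\Lambda T\operatorname{Re}z}\le\|\Psi_T(z)\|\le1,\qquad z\in\mathbb H.$$

The function $\log\|\Psi_T(z)\|$ is continuous, and it is the supremum of $\log|x^*\Psi_T(z)y|$ over unit vectors $x,y$. It is therefore subharmonic. Consequently

$$u_T(z)=-\frac1T\,\mathbb E\log\|\Psi_T(z)\|$$

is superharmonic on $\mathbb H$, with $0\le u_T(z)\le\Lambda\operatorname{Re}z$.

Submultiplicativity and stationarity give $u_{2T}\ge u_T$. The increasing limit $u_\infty=\lim_lu_{2^l}$ is thus superharmonic and obeys the same bounds. By (3), $u_\infty(\alpha)=\alpha\gamma(\alpha)$.

Apply Lemma 2.2 to $u_T$, for $0<T\le\infty$, at a real point $\alpha>0$. For $y\ne0$ and $r=1/|y|$,

$$\frac{\alpha}{\alpha^2+y^2}=r^2\alpha\,k_0(r\alpha).$$

For $w\in\mathbb H$, $r=1/|w|$ and $c=\operatorname{Re}w/|w|$,

$$\log\Big|\frac{\alpha+\bar w}{\alpha-w}\Big|=2cr\alpha\,k_c(r\alpha).$$

The term $a\alpha$ corresponds to $r=0$. An atom of $\mu_0$ at zero would contribute a multiple of $1/\alpha$, which is excluded by $u_T(\alpha)\le\Lambda\alpha$. Hence there is a positive measure $m_T$ such that

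$$h_T(\alpha):=\frac{u_T(\alpha)}\alpha=\int k_c(r\alpha)\,m_T(dr,dc).$$

By Lemma 2.4 and monotone convergence, its total mass is

$$|m_T|=\lim_{\beta\downarrow0}\mathcal C_\beta h_T=\sup_{\beta>0}\mathcal C_\beta h_T.\tag{7}$$

It remains to show that $|m_\infty|=\bar\lambda$. For finite $T$ we have $\Psi_T(\alpha)=I-\alpha\int_0^TA_{\sigma(t)}dt+O(\alpha^2)$, with a deterministic bound on the remainder. Therefore

$$\lim_{\alpha\downarrow0}h_T(\alpha)=\lambda_T:=\mathbb E\,\lambda_{\min}\Big(\frac1T\int_0^TA_{\sigma(t)}\,dt\Big).$$

As $h_T$ is bounded, (7) gives $|m_T|=\lambda_T$. Concavity of $\lambda_{\min}$ gives $\lambda_T\le\bar\lambda$, and the ergodic theorem gives $\lambda_T\to\bar\lambda$. Using monotone convergence once more,

$$|m_\infty|=\sup_\beta\sup_l\mathcal C_\beta h_{2^l}=\sup_l\lambda_{2^l}=\bar\lambda.$$

Thus (6) holds with $m=m_\infty/\bar\lambda$. □

**Corollary 3.2.** In the setting of Theorem 3.1, the function $\beta\mapsto\mathcal C_\beta\gamma$ is nonincreasing and tends to $\bar\lambda$ as $\beta\downarrow0$, where $\bar\lambda=\bar\lambda_2$ for (2). In particular,

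$$\frac2\pi\int_0^\infty\gamma(\alpha)\frac{\beta\,d\alpha}{\beta^2+\alpha^2}\le\bar\lambda\qquad\text{for all }\beta>0.$$

Equality for one $\beta$ forces $\gamma\equiv\bar\lambda$.

*Proof.* We have $\mathcal C_\beta g=\int p_c(r\beta)\,dm$, and $p_c$ decreases strictly from $1$. Equality forces $r=0$ for $m$-almost every $(r,c)$. □

In this smoothed sense the average system is the best case, and faster switching is better. We next show that both statements fail pointwise, as strongly as (6) permits.

### 3.2. Cyclic networks with a reset

A long stay in a suitable graph reduces the matrix problem to a scalar one. Let $v\in\mathbf 1^\perp$ be a unit vector and put $P=vv^T$. Consider graphs $\mathcal G_0,\dots,\mathcal G_h$ and a number $\tau>0$ such that

$$L_0=\kappa(I-P)\ \text{ on }\mathbf 1^\perp\ \text{ for some }\kappa>0,\qquad \chi:=\tau\sum_{j=1}^hv^TL_jv>0.$$

Their union is connected, because no nonzero vector of $\mathbf 1^\perp$ is annihilated by all the $L_j$.

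Let the chain run through the cycle $0\to1\to\dots\to h\to0$. Its mean holding time is $R$ in mode $0$ and $\tau$ in each other mode. Put $T=R+h\tau$. With independent standard exponential variables $\xi_j$, define

$$W=e^{-\alpha\tau\xi_hL_h}\cdots e^{-\alpha\tau\xi_1L_1},\qquad Z=v^TWv.$$

**Lemma 3.3.** As $R\to\infty$, we have $T\bar\lambda_2\to\chi$. Moreover, for all $\alpha,R>0$,

$$-\log\Big(\mathbb E|Z|+\frac4{\alpha\kappa R}\Big)\le\alpha T\gamma(\alpha)\le-\mathbb E\log|Z|+\frac{C_0}{\alpha\kappa R}.\tag{8}$$

*Proof.* On $\mathbf 1^\perp$ we have $T\bar L=R\kappa(I-P)+\tau\sum_{j\ge1}L_j$. Testing with $v$ gives $T\bar\lambda_2\le\chi$. A unit minimizer $y_R$ of this quadratic form therefore satisfies $R\kappa\|(I-P)y_R\|^2\le\chi$. Up to sign, $y_R\to v$, and so $\liminf T\bar\lambda_2\ge\chi$.

Start the clock at an entrance into mode $0$. Discarding the preceding invertible factor does not affect (3). The transition matrix over $l$ cycles is

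$$\Xi_l=W_lD_l\cdots W_1D_1,\qquad D_i=P+\theta_i(I-P).$$

Here the $W_i$ are copies of $W$, each $-\log\theta_i$ is exponential with mean $\alpha\kappa R$, and all these variables are independent. Write $Z_i=v^TW_iv$.

The elapsed time divided by $l$ converges to $\alpha T$ almost surely and in $L^1$. Also, $|\log\|\Xi_l\||$ is at most a constant times the elapsed time. Hence $l^{-1}\mathbb E\log\|\Xi_l\|\to-\alpha T\gamma(\alpha)$.

All factors are contractions, and $\|D_i^{1/2}-P\|\le\theta_i^{1/2}$. Therefore

$$\|\Xi_l\|\le\prod_{i=1}^{l-1}\|D_{i+1}^{1/2}W_iD_i^{1/2}\|\le\prod_{i=1}^{l-1}\big(|Z_i|+\theta_i^{1/2}+\theta_{i+1}^{1/2}\big).$$

Since $\mathbb E\theta_i^{1/2}\le2/(\alpha\kappa R)$, Jensen's inequality gives the left half of (8).

For the right half, we may assume $\mathbb E\log|Z|>-\infty$. The number $v^T\Xi_lv$ is affine in each $\theta_i$. Let $V_i$ be its value when $\theta_{i+1},\dots,\theta_l$ are replaced by zero, so that $V_0=Z_1\cdots Z_l$ and $V_l=v^T\Xi_lv$. Inductively, $V_{i-1}\neq0$ almost surely and $V_i=V_{i-1}(1+b_i\theta_i)$ with $b_i$ independent of $\theta_i$. The density of $\log\theta_i$ is at most $1/(\alpha\kappa R)$. Lemma 2.5 now yields

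$$\mathbb E\log\|\Xi_l\|\ge\mathbb E\log|V_l|\ge l\Big(\mathbb E\log|Z|-\frac{C_0}{\alpha\kappa R}\Big).$$

Divide by $l$ and let $l\to\infty$. □

### 3.3. Counterflow networks

**Theorem 3.4.** Every $g\in\mathcal K$ is the pointwise limit on $(0,\infty)$ of a sequence of rate curves of Markovian networks. If $g$ is finite and continuous, the convergence can be made uniform on compact intervals. The networks can be chosen with pairwise distinct unweighted graphs and a cyclic chain. Their numbers of agents and graphs are not bounded along the sequence.

*Proof.* **Step 1: reduction to a rational function.** Replace $c$ by $(1-1/j)c$ in (6), for $j\ge2$. This gives continuous functions $g^{(j)}$ that increase pointwise to $g$. If $g$ is finite and continuous, they converge locally uniformly by Dini's theorem. It suffices to approximate each $g^{(j)}$ uniformly on each compact interval $J\subset(0,\infty)$, since we can then take accuracy $1/j$ on $[1/j,j]$.

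On $\{c\le1-1/j\}$, the functions $(r,c)\mapsto k_c(r\alpha)$ with $\alpha\in J$ are uniformly bounded and equicontinuous. We may therefore assume that the measure has finitely many atoms $(r_\nu,c_\nu)$, with $r_\nu>0$ and $0<c_\nu<1$. By listing atoms repeatedly, we may also assume that their weights are proportional to $c_\nu r_\nu$. By (5), the target is then

$$g_0(\alpha)=-\frac{\log B(\alpha)}{4\alpha\sum_\nu c_\nu r_\nu},\qquad B(\alpha)=\prod_\nu\frac{1-2c_\nu r_\nu\alpha+r_\nu^2\alpha^2}{1+2c_\nu r_\nu\alpha+r_\nu^2\alpha^2}>0.$$

For small $\tau>0$, set

$$a_\nu=\Big\lceil\frac{r_\nu}{2c_\nu\tau}\Big\rceil,\qquad b_\nu=\Big\lceil\frac{2c_\nu r_\nu}\tau\Big\rceil,\qquad\eta=\frac{\alpha\tau}{1+\alpha\tau},$$

$$B_\tau(\alpha)=\prod_\nu\frac{1-b_\nu\eta+a_\nu b_\nu\eta^2}{1+b_\nu\eta+a_\nu b_\nu\eta^2},\qquad\chi_\tau=2\tau\sum_\nu b_\nu.$$

As $\tau\to0$, we have $B_\tau\to B$ uniformly on $J$ and $\chi_\tau\to4\sum_\nu c_\nu r_\nu$. It is thus enough to approximate $-\log B_\tau(\alpha)/(\alpha\chi_\tau)$ for a fixed $\tau$ such that $B_\tau>0$ and $2\alpha\tau\le1$ on $J$.

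**Step 2: the graphs.** Take two lines, labelled $+$ and $-$, each with stations $1,\dots,p$, where $p=\sum_\nu(2a_\nu+b_\nu)$. Cut both lines into consecutive blocks of lengths $2a_\nu+b_\nu$. Inside a block with parameters $a,b$, number the stations $1,\dots,2a+b$ and write $j^*=2a+b+1-j$. Link the stations as follows:

- for $1\le j\le a$, link $(+,j)$ with $(+,j^*)$; these are the *internal links*;
- for $a<j\le a+b$, link $(+,j)$ with $(-,j^*)$; these are the *cross links*.

Each station has at most one link.

There are $N=2M$ agents $(\pm,i)$, $1\le i\le M$, where $M>2p$. At step $t=1,\dots,M+p-1$, agent $(\pm,i)$ occupies station $t-i+1$ of its line, provided that this number lies in $[1,p]$. The graph $\mathcal G_t$ joins the agents that occupy linked stations. It is a matching with at most $p$ edges.

The graph $\mathcal G_0$ consists of a clique on the $+$ agents and a clique on the $-$ agents. Lemma 3.3 applies with $\kappa=M$ and $v=(\mathbf 1,-\mathbf 1)/\sqrt{2M}$.

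An internal link contributes nothing to $v^TL_tv$, and an occupied cross link contributes $2/M$. Each link is occupied at both ends during at least $M-p+1$ and at most $M$ steps. Hence

$$\chi\to\chi_\tau\qquad(M\to\infty).\tag{9}$$

**Step 3: the mean response.** A matching satisfies $L_t^2=2L_t$. Therefore

$$e^{-\alpha\tau\xi_tL_t}=I-\tfrac12Y_tL_t,\qquad Y_t=1-e^{-2\alpha\tau\xi_t}.$$

By independence, $\mathbb EZ$ is obtained by replacing each of these matrices by $I-\epsilon L_t$, where

$$\epsilon=\frac{\alpha\tau}{1+2\alpha\tau}<\frac12,\qquad\frac1\epsilon-1=\frac1\eta.$$

Run this deterministic exchange, giving each agent its sign $\pm1$ as initial value. Then $\mathbb EZ$ is half the difference between the final means of the two groups.

For $p\le t\le M$, all stations are occupied. Let $y_t\in[-1,1]^{2p}$ list their values just before step $t$. For $p\le t<M$,

$$y_{t+1}=\mathsf S\mathsf Wy_t+e.\tag{10}$$

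Here $\mathsf W$ performs the exchanges, $\mathsf S$ shifts both lines by one station, and $e$ inserts the values $\pm1$ at the first stations.

We can write $\mathsf W=\frac12(I+\mathsf W')$ with $\mathsf W'$ stochastic. Thus $(\mathsf S\mathsf W)^p$ is the mean of $2^p$ substochastic products, one of which is $\mathsf S^p=0$. It follows that $\|(\mathsf S\mathsf W)^p\|_\infty\le1-2^{-p}$. So (10) has a unique fixed point, which attracts at a geometric rate independent of $\alpha$ and $M$.

Let $o_\pm$ be the values with which agents leave the lines at this fixed point. Agent $(\pm,i)$ leaves at step $i+p-1$, and this step lies in $[p,M]$ for all but $p-1$ values of $i$. Summing the geometric errors gives

$$\mathbb EZ=\tfrac12(o_+-o_-)+O(1/M),$$

uniformly in $\alpha$.

We now exhibit the fixed point. Consider two runs of $d$ stations linked in opposite order and entered with values $x$ and $x'$. Suppose that each link transfers the same amount $\delta$ from the first run to the second. The $j$th link then sees the values $x-(j-1)\delta$ and $x'+(d-j)\delta$, whose difference does not depend on $j$. The exchange rule holds at all $d$ links exactly when $\delta=\epsilon(x-x'-(d-1)\delta)$, that is, when

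$$x-x'=d\delta\Big(1+\frac1{d\eta}\Big).\tag{11}$$

Let a block be entered with values $x_+$ and $x_-$. Let its cross links transfer a total $\Delta$ from line $+$ to line $-$. Let its internal links transfer a total $\Delta'$ from the first $a$ stations to the last $a$. The internal runs are entered with $x_+$ and $x_+-\Delta'-\Delta$, and the cross runs with $x_+-\Delta'$ and $x_-$. The two instances of (11) are therefore equivalent to

$$\Delta'=a\eta\Delta,\qquad x_+-x_-=\Delta\Big(1+a\eta+\frac1{b\eta}\Big).$$

These equations determine $\Delta$ and $\Delta'$. The exit values are $x_+-\Delta$ and $x_-+\Delta$, so the block multiplies the difference between the lines by

$$1-\frac2{1+a\eta+1/(b\eta)}=\frac{1-b\eta+ab\eta^2}{1+b\eta+ab\eta^2}.$$

Proceeding block by block constructs the fixed point and gives $o_+-o_-=2B_\tau$. Hence

$$\mathbb EZ=B_\tau(\alpha)+O(1/M).\tag{12}$$

**Step 4: fluctuations.** Changing one $Y_t\in[0,1]$ changes $Z$ by at most $\frac12|y^TL_ty'|$, where $y$ and $y'$ are images of $v$ under stochastic matrices. Their entries are at most $(2M)^{-1/2}$ in absolute value, so the change is at most $p/M$. There are at most $2M$ variables, and Lemma 2.3 gives

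$$\mathbb P(|Z-\mathbb EZ|>\delta)\le2e^{-\delta^2M/p^2}.\tag{13}$$

We also need to control $\log|Z|$ on the exceptional event. The function $Z$ is affine in each $Y_t$ and equals $1$ when all the $Y_t$ vanish. Restoring the variables one at a time gives $Z=\prod_t(1+b_t'Y_t)$, where $b_t'$ depends only on the earlier variables. The denominators that define $b_t'$ are almost surely nonzero, by induction.

Since $2\alpha\tau\le1$, the density of $Y_t$ on $(0,1)$ is at most $1/(2\alpha\tau)$. The same bound then holds for the density of $\log Y_t$. As $|Z|\le1$, Lemma 2.5 and Minkowski's inequality imply

$$\big(\mathbb E\log^2|Z|\big)^{1/2}\le2M\Big(\frac{C_0}{2\alpha\tau}\Big)^{1/2}.$$

By (13) and the Cauchy–Schwarz inequality, the event $|Z-\mathbb EZ|>\delta$ contributes $o(1)$ to $\mathbb E\log|Z|$ for each fixed $\delta>0$. Together with (12) and $\min_JB_\tau>0$, this gives

$$\mathbb E|Z|\to B_\tau(\alpha),\qquad\mathbb E\log|Z|\to\log B_\tau(\alpha)\qquad(M\to\infty),$$

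uniformly on $J$.

Choose $M$ large and then $R$ large. By Lemma 3.3 and (9), the rate curve is as close as we wish to $-\log B_\tau(\alpha)/(\alpha\chi_\tau)$, uniformly on $J$.

**Step 5: distinctness.** Delete the empty matchings from the cycle, which changes neither $Z$ nor $\chi$. In block $\nu$, the numbers of any two linked stations, counted along the whole line, have the same sum $d_\nu$. This sum increases with $\nu$. The corresponding edges of $\mathcal G_t$ join agents whose indices sum to $2t+2-d_\nu$.

If $t\le M$, a nonempty $\mathcal G_t$ contains an edge from the first block, so its largest index sum determines $t$. If $t\ge p$, it contains an edge from the last block, so its smallest index sum determines $t$. If $t<p$ and $t'>M$, the edges of $\mathcal G_t$ and $\mathcal G_{t'}$ involve disjoint sets of agents. Finally, $\mathcal G_0$ is not a matching. The remaining graphs are therefore pairwise distinct. □

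### 3.4. The largest speed-up on a window

For $0<q<1$, let

$$\mathbf K(q)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-q^2\sin^2\theta}},\qquad\mathbf E(q)=\int_0^{\pi/2}\sqrt{1-q^2\sin^2\theta}\,d\theta,$$

and define

$$G(q)=\frac{q\,\mathbf K(q)}{\mathbf E(q)-(1-q)\mathbf K(q)}.\tag{14}$$

The next lemma is a computation of the classical two-interval type in logarithmic potential theory. The measure it produces will serve both as the optimal design and as the certificate of optimality.

**Lemma 3.5.** We have $G(q)>1$. There is an absolutely continuous probability measure $\rho$ on $[q,1]$ such that

$$g_q(x)=\int k_1(x/w)\,\rho(dw)$$

is continuous on $(0,\infty)$, is at most $G(q)$ everywhere, and equals $G(q)$ on $[q,1]$.

*Proof.* Let $\Omega(z)=\sqrt{(z^2-q^2)(z^2-1)}$ be the branch that is holomorphic off $[-1,-q]\cup[q,1]$ and asymptotic to $z^2$ at infinity. It is even. Its boundary values from above are $-|\Omega|$ on $(0,q)$, $i|\Omega|$ on $(q,1)$, and $|\Omega|$ on $(1,\infty)$.

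Choose $\zeta>0$ so that

$$\int_0^q\frac{\zeta^2-y^2}{|\Omega(y)|}\,dy=0.\tag{15}$$

Then $\zeta<q$. The substitution $y=q\sin\theta$ gives $\zeta^2=1-\mathbf E(q)/\mathbf K(q)$. Hence $G(q)=(1-\zeta^2/q)^{-1}>1$.

Define a positive measure on $[q,1]$ by

$$\mu(dw)=\frac{w^2-\zeta^2}{\pi|\Omega(w)|}\,dw.$$

The function $\varphi(z)=1-(z^2-\zeta^2)/\Omega(z)$ is even, vanishes at infinity, and has integrable singularities at the endpoints of the cuts. Cauchy's formula around the cuts gives

$$\varphi(z)=\int\Big(\frac1{w-z}+\frac1{w+z}\Big)\mu(dw).\tag{16}$$

Integrating from $0$ through the upper half-plane, we obtain

$$V(z):=\int\log\Big|\frac{w+z}{w-z}\Big|\,\mu(dw)=\operatorname{Re}\int_0^z\varphi.$$

Both sides are continuous up to the real axis. For the left side, this holds because the density of $\mu$ lies in $L^{3/2}$. Thus, for $x>0$,

$$x-V(x)=\operatorname{Re}\int_0^x\frac{y^2-\zeta^2}{\Omega(y+i0)}\,dy.$$

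The integrand is positive on $(0,\zeta)$ and negative on $(\zeta,q)$, and by (15) its integral over $(0,q)$ is zero. It is purely imaginary on $(q,1)$ and positive on $(1,\infty)$. Therefore $V(x)\le x$, with equality on $[q,1]$.

At $z=0$, formula (16) reads $\int2w^{-1}\mu(dw)=1-\zeta^2/q=1/G(q)$. So $\rho(dw)=2G(q)w^{-1}\mu(dw)$ is a probability measure, and $g_q(x)=G(q)V(x)/x$. □

The *logarithmic length* of a Borel set $U\subset(0,\infty)$ is $\ell(U)=\int_Ud\alpha/\alpha$.

**Theorem 3.6.**

(a) If $g\in\mathcal K$ and $0<\ell(U)<\infty$, then $\inf_Ug\le G(e^{-\ell(U)})$. In particular, this holds for every rate curve covered by Theorem 3.1.

(b) For $0<\alpha_1<\alpha_2$,

$$\sup\ \inf_{\alpha_1\le\alpha\le\alpha_2}\frac{\gamma(\alpha)}{\bar\lambda_2}=G(\alpha_1/\alpha_2),$$

where the supremum is over all Markovian networks, of all sizes.

(c) Over the same networks, as $\Gamma\to\infty$,

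$$\sup\ \ell\big(\{\alpha:\gamma(\alpha)\ge\Gamma\bar\lambda_2\}\big)=(8+o(1))\,e^{-2\Gamma}.$$

*Proof.* (a) Put $q=e^{-\ell(U)}$ and $\psi(\alpha)=\exp\big(-\ell(U\cap(0,\alpha])\big)$. The map $\psi$ carries the measure $d\alpha/\alpha$ on $U$ to the measure $dw/w$ on $[q,1]$. Pulling back the density of $\rho$ gives a probability measure $\rho'$ on $U$ whose image under $\psi$ is $\rho$.

Let $r>0$. The ratio $\psi(1/r)/\psi(\alpha)$ lies between $1$ and $r\alpha$. By the monotonicity properties of the kernels,

$$k_c(r\alpha)\le k_1(r\alpha)\le k_1\big(\psi(1/r)/\psi(\alpha)\big).$$

Lemma 3.5 then gives

$$\int_Uk_c(r\alpha)\,\rho'(d\alpha)\le g_q(\psi(1/r))\le G(q).$$

For $r=0$, the left side equals $1<G(q)$. Integrating against $m$ yields $\int_Ug\,d\rho'\le G(q)$, which proves (a).

(b) The upper bound follows from (a). For the lower bound, take $q=\alpha_1/\alpha_2$. The function $g_q(\alpha/\alpha_2)$ belongs to $\mathcal K$, is finite and continuous, and equals $G(q)$ on $[\alpha_1,\alpha_2]$. Apply Theorem 3.4.

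(c) As $q\uparrow1$, the standard expansions of the elliptic integrals are

$$\mathbf K(q)=\log\frac4{\sqrt{1-q^2}}+o(1),\qquad \mathbf E(q)=1+O\big((1-q)\mathbf K(q)\big).$$

Thus $G(e^{-\ell})=\frac12\log(8/\ell)+o(1)$ as $\ell\downarrow0$.

Fix $0<\delta<8$ and let $\Gamma$ be large. For $\ell=(8+\delta)e^{-2\Gamma}$ we have $G(e^{-\ell})<\Gamma$, so by (a) the set $\{g\ge\Gamma\}$ has no subset of logarithmic length $\ell$. For $\ell=(8-\delta)e^{-2\Gamma}$ we have $G(e^{-\ell})>\Gamma$, so by (b) some network satisfies $g\ge\Gamma$ on an interval of that length. □

### 3.5. Results and concluding remarks

The preceding theorems combine into the following answer to the question of Section 1.

**Theorem 3.7.** Under Assumption 2.1, and with no restriction on the numbers of agents and graphs, the rate curves form a subset of $\mathcal K$ that is dense for pointwise convergence. Given any $\Gamma$ and finitely many time scales, some network has $\gamma>\Gamma\bar\lambda_2$ at all of them. On a whole interval $[\alpha_1,\alpha_2]$, the supremum of the speed-ups that can be guaranteed is $G(\alpha_1/\alpha_2)$.

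*Proof.* Only the second sentence has not yet been proved. Given $\alpha^{(1)},\dots,\alpha^{(l)}$, the function $l^{-1}\sum_ik_1(\alpha/\alpha^{(i)})$ belongs to $\mathcal K$ and is infinite at each of these points. Apply Theorem 3.4. □

**Remark 3.8.** Theorem 3.1, Corollary 3.2 and Theorem 3.6(a) also constrain the full algorithm (1) with a constant step size and convex quadratic costs whose sum is strictly convex, through (4). The realization and sharpness statements concern the consensus flow (2). With a vanishing step size, the optimization error is generally not exponentially small, and we make no claim about its rate.

**Remark 3.9.** The proof of Theorem 3.1 uses only that the matrix process is bounded, stationary and ergodic. Theorem 3.4 therefore shows that such processes produce no rate curves beyond limits of those of cyclic Markov chains. The chains in our construction are irreversible. We have not determined the attainable curves for reversible chains, or for a fixed number of agents.

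## 4. EXAMPLE

Formula (14) gives the following optimal values.

| Window $[\alpha_1,\alpha_2]$ | Supremum of the guaranteed speed-up |
|---|---|
| $\alpha_1/\alpha_2=0.9$ | $\approx2.175$ |
| $\alpha_1/\alpha_2=0.5$ | $\approx1.349$ |
| $\alpha_1/\alpha_2=0.1$ | $\approx1.053$ |

If the switching speed is known only within a factor of two, no Markovian network can be guaranteed to beat its average by $35\%$.

At a single time scale, three agents already give an unbounded speed-up, provided that modes may repeat graphs. In Lemma 3.3, take $v=(2,-1,-1)/\sqrt6$, and let $\mathcal G_0$ be the edge $\{2,3\}$, so that $\kappa=2$. Let $h$ be even and put $\tau=2/h$. The next $h/2$ modes carry the edge $\{1,2\}$, and the last $h/2$ carry the edge $\{1,3\}$. Then $\chi=3$.

Let $t_1$ and $t_2$ be the total holding times of $\sigma$ in these two phases. Each has mean $1$ and variance $2/h$. Since $W$ is doubly stochastic on $\mathbb R^3$,

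$$Z=\frac32\Big(W_{11}-\frac13\Big)=\frac38(1+e^{-2\alpha t_1})(1+e^{-2\alpha t_2})-\frac12.$$

For $t_1=t_2=1$, this vanishes at

$$\alpha_0=-\tfrac12\log(2/\sqrt3-1)\approx0.933.$$

At that time scale, the two exchanges bring agent $1$ exactly to the network mean, and the reset then equalizes the other two agents.

Since $|\partial Z/\partial t_i|\le3\alpha/2$, we have $\mathbb E|Z|\le3\alpha_0\sqrt{2/h}$ at $\alpha=\alpha_0$. Lemma 3.3 gives

$$\liminf_{R\to\infty}\frac{\gamma(\alpha_0)}{\bar\lambda_2}\ge\frac1{3\alpha_0}\log\frac{\sqrt{h/2}}{3\alpha_0},$$

which tends to infinity with $h$. By Theorem 3.6(c), the set of time scales on which such a network attains a large speed-up has logarithmic length exponentially small in that speed-up.
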